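# A Short Convergence Proof for Connectionist Energy Minimization on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithm *activate* of Pinkas and Dechter is a local update rule for symmetric networks. It finds a global energy minimum of an acyclic network from any initial state, and it optimizes the tree-like parts of a cyclic one. We give a short, complete proof of all three parts of their convergence theorem. The proof reduces each part to the existence of one *silent* node, a node that eventually has no parent pointer. In two of the three cases such a node is evident. In the third we find it by counting nodes with outdated pointers, whose number never increases, even when neighbors execute simultaneously. Two counterexamples determine how the theorem's hypothesis and conclusion must be read. The same arguments give linear bounds on the running time.

## 1. Introduction

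Hopfield networks and Boltzmann machines search for a minimum of a quadratic energy function by local updates (Hopfield, 1982; Hinton & Sejnowski, 1986). Such a search can stop at a poor local minimum even on a tree, where dynamic programming would find the optimum (Bertelè & Brioschi, 1972). Pinkas and Dechter (1995) built dynamic programming into the update rule itself. In their algorithm, *activate*, the units choose parents, pass goodness values toward a root, and pass activation values back.

Their main result, Theorem 4.3, states that this works under distributed schedulers. The difficulty lies in the choice of parents. No root is given, the initial pointers are arbitrary, and two neighbors may choose each other in the same step. The only earlier proof we know is the sketch in their appendix. It classifies nodes as legal, illegal or candidate, with three kinds of candidates. It then shows that candidates exist, persist and become legal, the last by an auxiliary induction on subtrees. Networks with a marked root receive a separate case analysis.

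Our proof needs no such classification. If one node eventually stops pointing, routine inductions on the distance from that node give the whole conclusion. A marked node stops pointing by definition, and a node on a cycle never starts if the pointers are initially clear. For an unmarked tree, a counting argument shows that the pointer of a leaf is eventually constant. If it is off, the leaf is the node we want. If it is on, we delete the leaf and repeat.

Several ingredients come from earlier work. The algorithm, its recurrence, the observation about cycles, the ring counterexample and the induction toward a marked root are due to Pinkas and Dechter. Top-down and bottom-up inductions on a given tree are standard, and Altisen, Devismes, and Durand (2018) treat them in general. Counting defects that move or vanish but never multiply is familiar from the token rings of Dijkstra (1974). Rybicki, Solnerzik, and Vacus (2026) similarly track badly oriented edges until they leave a tree, for a different protocol under a random scheduler. Other rules for directing trees were studied by Collin, Dechter, and Katz (1991) and by Devismes, Tixeuil, and Yamashita (2007). What we add is the reduction to a silent node and the particular count that produces one. No result of these papers is assumed.

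Sections 2 and 3 describe the problem and the algorithm. Section 4 gives the counterexamples and states the theorem. Section 5 records two extensions, and Section 6 concludes. The entire proof of the theorem is Appendix A.1.

## 2. Networks and Their Tree-like Parts

A network is a finite simple graph on $n$ nodes, or units. Each edge has a symmetric weight $w_{i,j}$, and each node has a bias $\theta_i$ and an activation value $X_i\in\{0,1\}$. Minimizing the energy means maximizing the goodness

$$G(X)=\sum_{\text{edges }\{i,j\}} w_{i,j}X_iX_j+\sum_i\theta_iX_i .$$

We assume that the network is connected. Otherwise everything applies to each component separately.

Fix a node $r$. For each $i\ne r$, choose a neighbor $p(i)$ that is closer to $r$. We call $p(i)$ the *parent* of $i$, and $i$ a *child* of $p(i)$. Now delete nodes of degree one other than $r$, one at a time, for as long as possible. The deleted nodes are the *tree nodes*, and the rest form the *core*. We use two facts:

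* **(T)** Every neighbor of a tree node $i$, other than $p(i)$, is a tree node and a child of $i$.
* **(C)** Every core node other than $r$ has at least two neighbors in the core.

Fact (C) is the stopping condition. For (T), note that deleting a leaf preserves the distances among the remaining nodes. Hence the last remaining neighbor of a deleted node $i$ is closer to $r$. Every other neighbor of $i$ was deleted earlier, with $i$ as its own last neighbor, and is therefore farther from $r$. So the parent of each tree node is its last remaining neighbor, and (T) follows.

For a tree node $i$, let $B_i$ consist of $i$ and its descendants. These sets are the *tree-like subnetworks*. By (T), $B_i$ is a tree joined to the rest of the network only by the edge $\{i,p(i)\}$. Its contribution to the goodness is

$$\sum_{k\in B_i}\bigl(\theta_k+w_{k,p(k)}X_{p(k)}\bigr)X_k .$$

Let $g_i(x)$ be the maximum of this sum over the activation values in $B_i$, given $X_{p(i)}=x$.

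In an acyclic network the core is $\{r\}$. If $r$ lies on a cycle, it never has degree one, so the tree nodes are all the nodes that can be removed by repeatedly deleting leaves.

## 3. The Algorithm

Unit $i$ stores $X_i$, two goodness values $G_i^0$ and $G_i^1$, and a pointer bit $P_i^j$ for each neighbor $j$. We write $i\to j$ when $P_i^j=1$, and $i\not\to j$ otherwise. Algorithm *activate* consists of the following instructions.

1. **Initialization.** All pointers start at zero. This instruction is omitted in the self-stabilizing versions.

2. **Pointers.** If exactly one neighbor does not point to $i$, then $i$ points to that neighbor and to no other. Otherwise $i$ points to nobody.

3. **Goodness values.** For $x=0,1$, set
$$G_i^x=\max\Bigl\{\sum_{k\to i}G_k^0,\ \ \sum_{k\to i}G_k^1+\theta_i+x\sum_j w_{i,j}P_i^j\Bigr\}.$$

4. **Activation value.** If at least two neighbors do not point to $i$, use the Hopfield rule: set $X_i=1$ exactly when $\sum_j w_{i,j}X_j+\theta_i\ge0$. Otherwise set $X_i=1$ exactly when
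$$\sum_{k\to i}G_k^1+\theta_i+\sum_j w_{i,j}X_jP_i^j\ \ge\ \sum_{k\to i}G_k^0 .$$

In the *uniform* version every unit runs these instructions. In the *almost uniform* version one unit is marked, and it clears its pointers in place of instruction 2.

At each step a *distributed scheduler* selects a set of units. Each of them executes instructions 2–4, reading the values that its neighbors held before the step. All executions are assumed *fair*, meaning that every unit executes infinitely often. Throughout, "eventually" means "at all times from some time on."

The proof applies unchanged if instructions 2–4 are scheduled separately, provided that each unit runs each of them infinitely often. The exclusion condition below then concerns instruction 2 only. A unit started in the middle of an instruction may first write arbitrary values, which we regard as part of the arbitrary initial state.

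## 4. Schedulers, Convergence, and Self-Stabilization

Two points in the original statement allow more than one reading. We settle them first and then state the theorem.

### 4.1 Negative results

Pinkas and Dechter introduce *fair exclusion* in their Section 4.1 as a condition on both ends of every edge, and their appendix uses it in this form. Their Definition 4.1 could also be read as a condition on just one end. That weaker condition is insufficient.

**THEOREM 4.1** *The pointers of the uniform algorithm can fail to converge on a chain, even if every edge has an end that executes without the other end infinitely often.*

*Proof* (by counterexample): On the chain $1,2,3,4$, consider these three steps.

| Units executed | Pointers afterward |
|---|---|
| (initial state) | $1\to2,\ 2\to1$ |
| $1,2$ | $2\to3$ |
| $3,4$ | $2\to3,\ 3\to4,\ 4\to3$ |
| $2$ | $3\to4,\ 4\to3$ |

The last state is the mirror image of the first, so the mirrored steps restore the initial state. Repeat these six steps forever. Units 2 and 3 each execute alone infinitely often, and every edge contains one of them. □

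On cyclic networks, the original proof concerns the pointers and the dynamic programming along them. It makes no claim that the Hopfield units converge, and in general they do not.

**THEOREM 4.2** *In either version of the algorithm, the activation values of a cyclic network, including those of tree nodes, can change forever. This can happen even if the pointers start at zero and each unit executes without each of its neighbors infinitely often.*

*Proof* (by counterexample): Take $K_{3,3}$ with weights $2$ and biases $-3$. To each of two distinct units attach a leaf with weight $1/2$ and bias $-1/4$. For the almost uniform version, mark one of the leaves. The six inner units never point, and the Hopfield rule makes each of them copy the majority value of the opposite side.

Start with one side at one and the other at zero. Alternate between executing all units but one and executing all units, letting the omitted unit cycle through the network. The first step of each pair reverses both majorities, and the second restores both sides. An unmarked leaf copies its neighbor, so it also changes forever. □

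### 4.2 The convergence theorem

**DEFINITION 4.1** An execution has *fair exclusion* if, for every ordered pair $(i,j)$ of neighbors, infinitely many steps execute $i$ but not $j$.

**DEFINITION 4.2** An execution *settles around* $r$ if the following hold, with tree nodes and parents defined from $r$ as in Section 2.

* **(S1)** Eventually each tree node points to its parent only, and each core node points to nobody.
* **(S2)** Eventually $G_i^x=g_i(x)$ for every tree node $i$ and $x=0,1$.
* **(S3)** If $i$ is a tree node and eventually $X_{p(i)}=x$, then the activation values in $B_i$ are eventually constant and attain $g_i(x)$.
* **(S4)** If the network is acyclic, then all stored values are eventually constant, and $X$ is a global minimum of the energy.

Theorem 4.2 shows that the hypothesis in (S3) cannot be dropped.

**THEOREM 4.3** (Pinkas & Dechter, 1995) *Algorithm* activate *behaves as follows under a distributed scheduler.*

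1. *On an acyclic network, every execution of the uniform version with fair exclusion settles around some node, from any initial state. Thus the algorithm is self-stabilizing and reaches a global minimum.*
2. *On a cyclic network, every execution of the uniform version that starts with zero pointers settles around any node that lies on a cycle. The initialization cannot in general be omitted.*
3. *On any network, every execution of the almost uniform version settles around the marked node, from any initial state.*

Parts 2 and 3 do not require fair exclusion. The proof is in Appendix A.1.

## 5. Extensions

Two further statements follow from the same ideas. Neither is needed for Theorem 4.3. Divide an execution into consecutive *rounds*, each ending as soon as every unit has executed during it.

**THEOREM 5.1**

1. *In parts 2 and 3 of Theorem 4.3, and in part 1 if neighbors never execute together, the pointers and goodness values are final after $O(n)$ rounds. A further $O(n)$ rounds optimize an acyclic network, or a subnetwork $B_i$ once $X_{p(i)}$ is final.*
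2. *If neighbors never execute together, then in all three parts every activation value is eventually constant.*

In particular, both statements hold under a central scheduler, which executes one unit at a time. The proof is in Appendix A.2.

## 6. Conclusions

The convergence of *activate* rests on two facts:

1. One node that stops pointing determines all the final pointers, in any topology and under any fair scheduler.
2. Under fair exclusion the pointer of a leaf is eventually constant, so deleting leaves from a tree uncovers such a node.

Fair exclusion is used at a single place in the proof, to let a leaf execute without its neighbor. The schedule of Theorem 4.1 withholds exactly that step.

## A. Appendix

### A.1 Proof of Theorem 4.3

Call a node *silent* if it eventually points to nobody. We prove three points.

1. If $r$ is silent and all other units are unmarked, the execution settles around $r$.
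2. In the uniform version under fair exclusion, the pointer of a leaf is eventually constant.
3. In each part of the theorem, a suitable silent node exists.

**1. A silent node suffices.** We make four inductions on the distance from $r$, outward or inward.

*Excluding wrong pointers (outward).* We claim that for each $i\ne r$, eventually $p(i)\not\to i$ and $i$ points to no neighbor other than $p(i)$. Indeed, either $p(i)$ is the silent node, or by induction it eventually points at most to its own parent, which is not $i$. Once $p(i)\not\to i$, instruction 2 lets $i$ choose no other neighbor.

*Setting the right pointers (inward).* Let $i$ be a tree node. By (T) and induction, all its neighbors other than $p(i)$ eventually point to it. Since $p(i)$ does not, eventually $i\to p(i)$.

Let $i\ne r$ be a core node. By (C) it has a core neighbor $k\ne p(i)$. Eventually $k\not\to i$: by induction if $k$ is a child of $i$, and by the exclusion of wrong pointers otherwise. Then neither $k$ nor $p(i)$ points to $i$, so eventually $i$ points to nobody. This proves (S1).

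*Goodness values (inward).* Let $i$ be a tree node. Once $X_i$ is fixed, the subtrees of its children can be optimized independently. Therefore

$$g_i(x)=\max_{y\in\{0,1\}}\Bigl\{(\theta_i+w_{i,p(i)}x)\,y+\sum_{k\text{ child of }i}g_k(y)\Bigr\}.\tag{1}$$

With the pointers of (S1), instruction 3 is exactly this recurrence. This proves (S2).

*Activation values (outward).* Given (S1), (S2) and $X_{p(i)}=x$, instruction 4 sets $X_i$ to a maximizing $y$ in (1), always choosing $1$ in a tie. So $X_i$ becomes constant, and the same argument applies to its children. This proves (S3).

In an acyclic network all neighbors of $r$ eventually point to it. Instruction 4 then fixes $X_r$ at a value $y$ that maximizes $\theta_ry+\sum_{k\text{ child of }r}g_k(y)$, and this maximum is $\max G$. The goodness values of $r$ also become constant, since their inputs do. Together with (S3), this gives (S4).

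**2. The pointer of a leaf is eventually constant.** Wait until every unit has executed, so that each has at most one pointer. Call $i$ *stale* if it has distinct neighbors $j,k$ with $i\to j$ and $k\not\to i$. A leaf is never stale. Say that $k$ *withdraws from* $i$ in a step if $k\to i$ and $i\not\to k$ before the step, and $k\not\to i$ after it.

(a) *A node that withdraws is stale before the step and not after it.* Suppose $k$ withdraws from $i$. It executed and saw $i\not\to k$, yet did not choose $i$. So a second neighbor was not pointing to $k$. Hence $k$ was stale, and it now points to nobody.

(b) *If $i$ becomes stale, some neighbor withdraws from $i$.* Suppose $i$ is not stale before the step, and afterward $i\to j$ and $k\not\to i$ with $j\ne k$. We check that $k\to i$ and $i\not\to k$ held before the step.

* If $i$ did not execute, it already pointed to $j$. So $i\not\to k$, and $k\to i$ because $i$ was not stale.
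* If $i$ executed, then $j$ was its only non-pointing neighbor. So $k\to i$, and $i\not\to k$ because $i$ was not stale.

Consider a step with $m$ withdrawals. They are made by $m$ distinct nodes, so by (a) at least $m$ nodes cease to be stale. By (b) at most $m$ nodes become stale, and at most $m-1$ do if some withdrawal is from a leaf. Thus the number of stale nodes never increases, and it decreases whenever a node withdraws from a leaf. There are therefore only finitely many withdrawals from leaves.

Let $\ell$ be a leaf with neighbor $v$. After all withdrawals from leaves are over, fair exclusion provides a step that executes $\ell$ but not $v$. After that step, exactly one of $\ell\to v$ and $v\to\ell$ holds. This state of the edge is permanent. The missing pointer cannot be set, because no unit chooses a neighbor that points to it. The existing pointer cannot be erased, because that would be a withdrawal from a leaf, or a withdrawal by a leaf, which (a) excludes.

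**3. A silent node exists.**

*Part 1.* We use induction on the size of the tree, considering only the pointers. A single node is silent. In a larger tree, take a leaf $\ell$ with neighbor $v$. By point 2, either $\ell$ is silent and we are done, or eventually $\ell\to v$. In the second case, $v$ eventually does not point to $\ell$, and deleting $\ell$ leaves the set of non-pointing neighbors of $v$ unchanged. From then on the other units follow instruction 2 on the tree without $\ell$, still with fair exclusion. By induction one of them is silent.

*Part 2.* Fix a cycle. While none of its nodes points, each has two non-pointing neighbors and so cannot start to point. With zero initial pointers, all its nodes are therefore silent. To see that initialization is needed, let every node of a ring point clockwise. Instruction 2 preserves this state, which violates (S1).

*Part 3.* The marked node is silent from its first execution on.

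In each case, point 1 completes the proof. □

### A.2 Proof of Theorem 5.1

**1.** Once $r$ has stopped pointing for good, each of the four inductions in point 1 of A.1 advances one level in $O(1)$ rounds. The goodness values of core nodes follow one round later, since they depend only on those of tree nodes. In parts 2 and 3 of Theorem 4.3, $r$ has stopped pointing by the end of the first round. It remains to bound this time on a tree in which neighbors never execute together.

After the first round no two neighbors point to each other, since whichever executed later would have seen the other's pointer. From then on every erasure of a pointer is a withdrawal, and every stale node withdraws when it executes.

Define the *size* of a stale node $i$ with $i\to j$ as the number of nodes on $i$'s side of the edge $\{i,j\}$. A node that stays stale in a step has not executed, so it keeps its size. By (a) and (b), a node that becomes stale has larger size than a stale neighbor that has just withdrawn from it. Hence the minimum size increases in every round, and after $n$ rounds no node is stale. No pointer is erased after that time. So the silent node given by point 3 has already stopped pointing for good.

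**2.** By (S4) we may assume that the network is cyclic. Wait until the pointers and goodness values are final. Unmarked core nodes then use the Hopfield rule. A marked node either uses it too or computes a constant, in which case we treat its value as fixed. A tree node $i$ whose parent is in the core uses the Hopfield rule for the single edge $\{i,p(i)\}$, with the modified bias

$$\theta_i+\sum_{k\text{ child of }i}\bigl(g_k(1)-g_k(0)\bigr).$$

These nodes and the core thus form an ordinary symmetric network, to which Hopfield's (1982) argument applies. Simultaneous changes occur at nonadjacent nodes and can be considered one at a time. Each change either increases the goodness of this network, or preserves it and turns a zero into a one. So there are only finitely many changes, and (S3) covers the remaining nodes. □
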